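# BELIEF TRANSPORT AND THE INDEPENDENT COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner who repeatedly updates their belief by entropic optimal transport eventually commits to one hypothesis, and each hypothesis is selected with its prior probability. This is the main convergence theorem in the Generalized Belief Transport (GBT) framework of Wang, Wang and Shafto. We give a short, self-contained proof. The expected change of belief in one round equals the distance from the transport plan to the independent coupling. Since beliefs converge, plans become independent. An independent coupling obeys the optimality equations of entropic transport only if the belief is a point mass. The argument needs no continuity of the plan in its marginals, no uniform bound on progress, and no result on Sinkhorn scaling. Separately, we show that the assumption on the cost is sharp and that convergence is exponentially fast.

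## 1 INTRODUCTION

A basic question about any model of learning is whether the learner ever reaches a conclusion. For a Bayesian learner, who reads all data through one likelihood, the answer is classical (Doob, 1949). Generalized Belief Transport (Wang et al., 2023) includes learners who revise their likelihood in every round by solving a transport problem. Their update rule is defined implicitly, which complicates the study of its long-run behavior.

The main theorem of Wang et al. (2023, Theorem 11)[^1] concerns the learner who knows the data distribution and enforces both marginal constraints. The beliefs of this learner converge in probability to a point mass, whose location is distributed according to the prior. The original proof shows that the update makes a uniform amount of progress whenever the belief is away from the point masses.

We instead take the limit of the transport plans. Every plan satisfies the same quadratic equations, whatever the current belief (Sec. 2.1). The limit is an independent coupling, and substituting it into those equations gives the theorem (Sec. 3.2). Two further results, neither used in that proof, address sharpness and speed (Sec. 3.3). Sec. 4 compares the argument with earlier ones. All proofs are in Appendix A.

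**Notations.** $\mathcal P(A)$ denotes the probability distributions on a finite set $A$, and $\delta_h$ the point mass at $h$. We write $v(i)$ for a component of a vector and $M_{(i,\_)}$ for a row of a matrix. The independent coupling $\eta\otimes\theta$ has entries $\eta(i)\theta(j)$. For vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries. The Euclidean norm is $\|\cdot\|_2$.

[^1]: Statement numbers, and our comments on the original proof, refer to the manuscript version of that paper in which the result is Theorem 11 and is proved in Appendix B.

## 2 LEARNING BY ENTROPIC OPTIMAL TRANSPORT

Fix data $\mathcal D=\{d^1,\dots,d^n\}$, hypotheses $\mathcal H=\{h^1,\dots,h^m\}$, a cost matrix $C\in\mathbb R^{n\times m}$, a data distribution $\eta\in\mathcal P(\mathcal D)$ and a parameter $\epsilon_P\in(0,\infty)$. We study the GBT learner with parameters $(\epsilon_P,\infty,\infty)$.

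### 2.1 THE TRANSPORT PLAN

For a belief $\theta\in\mathcal P(\mathcal H)$, the learner's **plan** $M(\theta)$ minimizes

$$\sum_{i,j}C_{ij}P_{ij}+\epsilon_P\sum_{i,j}\big(P_{ij}\log P_{ij}-P_{ij}\big)\tag{1}$$

over non-negative matrices $P$ with row sums $\eta$ and column sums $\theta$, where $0\log0=0$ (Cuturi, 2013). The objective is continuous and strictly convex on a nonempty polytope, so the plan is well defined.

Apart from its marginals, we use one property of the plan. It is the classical invariance of cross-ratios (Fienberg, 1970; Wang et al., 2019), written without denominators so that zero entries are allowed.

**Lemma 1.** *For every $\theta$, all rows $a,b$ and all columns $j,l$, the plan $M=M(\theta)$ satisfies*

$$M_{aj}M_{bl}=r_{abjl}\,M_{al}M_{bj},\qquad r_{abjl}:=e^{(C_{al}+C_{bj}-C_{aj}-C_{bl})/\epsilon_P}.\tag{2}$$

The coefficient $r_{abjl}$ does not depend on $\theta$. Hence Eq. (2) also holds for every limit of plans.

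## 3 SEQUENTIAL GBT: CONVERGENCE OF BELIEFS

### 3.1 SETTING

Data $d_1,d_2,\dots$ are drawn independently from $\eta$. The learner starts from a prior $\Theta_0=\theta_0$, and in round $k$ computes

$$M_k=M(\Theta_{k-1}),\qquad \Theta_k=\frac{(M_k)_{(i,\_)}}{\eta(i)}\quad\text{if } d_k=d^i.\tag{3}$$

This is the model called (**PS**) by Wang et al. (2023). A row with $\eta(i)=0$ is zero and is never sampled.

Call the hypotheses **distinguishable** if, for all $j\ne l$, the difference $C_{ij}-C_{il}$ is not constant on $\{i:\eta(i)>0\}$. Equivalently, for all $j\neq l$ there are rows $a,b$ with

$$\eta(a)\eta(b)>0\quad\text{and}\quad r_{abjl}\ne1.\tag{4}$$

Wang et al. (2023) assume that no two columns of $C$ differ by a constant. They also work with positive $\eta$: see their Sec. 3.1 and the divisions by $\eta(i)$ in their proof. In that case the two conditions coincide. We allow zeros in both $\eta$ and $\theta_0$.

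### 3.2 MAIN RESULT

**Theorem 2** (Wang et al., 2023, Theorem 11). *Suppose the hypotheses are distinguishable. For every $\theta_0\in\mathcal P(\mathcal H)$, the beliefs $\Theta_k$ converge in $L^2$, and hence in probability, to a random variable $Y$ with*

$$\mathbb P(Y=\delta_h)=\theta_0(h)\quad\text{for all } h\in\mathcal H.$$

*Moreover, $M_k\to\eta\otimes Y$ in $L^1$.*

The last assertion says that the column of the selected hypothesis turns into the data distribution. Wang et al. (2023, Corollary 12) deduce this behavior from the concentration of beliefs. Our proof runs in the opposite direction: convergence of the plans comes first, and concentration is then read off from Eq. (2).

### 3.3 SHARPNESS AND RATE

Distinguishability is exactly the condition under which the conclusion holds for every prior.

**Proposition 3.** *Suppose that, for some $j\ne l$ with $\theta_0(j)\theta_0(l)>0$, the difference $C_{ij}-C_{il}$ is constant on $\{i:\eta(i)>0\}$. Then the conclusion of Theorem 2 fails.*

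Wang et al. (2023) estimate the speed of convergence by simulation. Eq. (2) also gives a rigorous bound, uniform in the prior.

**Proposition 4.** *Under the assumptions of Theorem 2, there is an explicit $\rho\in[0,1)$, depending only on $C,\eta,\epsilon_P$, such that $\mathbb E\|\Theta_k-Y\|_1\le(m-1)\rho^k$. In particular, $\Theta_k\to Y$ almost surely.*

## 4 RELATED WORK

The only earlier proof of Theorem 2 that we know is that of Wang et al. (2023), which adapts an argument of Wang et al. (2020). After showing that the mean belief is constant, it applies Jensen's inequality to a quadratic potential and excludes equality by cross-ratio invariance. It then makes the gain uniform on a compact set of beliefs. This step relies on continuity of $\theta\mapsto M(\theta)$, including at the boundary of the simplex. A contradiction along a subsequence shows that mass leaves the compact set, and a last estimate determines the mass near each vertex.

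We retain the constant mean, the quadratic potential and the cross-ratios. The exact identity in Eq. (5) below replaces the equality analysis, the continuity, the uniform gain and the contradiction. The estimate near the vertices reduces to $\mathbb EY=\theta_0$. We also construct $Y$ on the probability space of the data. Convergence in probability requires this, since the masses near the vertices determine only the limiting law.

The general strategy of taking the limit of a belief martingale, showing that it is a vertex, and recovering its law from its mean is well known. Martingale proofs of consistency go back to Doob (1949), and the closest instance is the work of Bauer and Bernard (2011) on repeated quantum measurements. They pass to the limit in Bayes' rule along outcomes that recur infinitely often. Their likelihood is fixed, whereas here it varies with the belief, so the same step would require control of the limiting update rule. Maassen and Kümmerer (2006) use vanishing increments, as we do, followed by continuity and a cluster-point argument. Passing to the limit in Eq. (2) avoids both routes.

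Eq. (5) is a form of a standard identity for the variation of posteriors in repeated games with incomplete information (Aumann and Maschler, 1995; Sorin, 2002). Our contribution is the observation that this identity and Eq. (2) together settle the theorem. The square-root potential used for Proposition 4 is taken from work on quantum measurement (Cardona et al., 2020; Benoist et al., 2024).

## 5 CONCLUSIONS

The convergence theorem for sequential GBT follows from two properties of the plans. Their marginals force them toward an independent coupling, and their cross-ratios allow such a coupling only one nonzero column. The first property needs the row marginal to equal the sampling distribution. The argument therefore does not cover learners who relax or estimate that marginal.

## A PROOFS

### A.1 THE MAIN RESULT

**Lemma 1.** *Every plan $M=M(\theta)$ satisfies $M_{aj}M_{bl}=r_{abjl}M_{al}M_{bj}$.*

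*Proof.* The claim is trivial if $a=b$ or $j=l$. Otherwise, add $t$ to the entries $(a,j),(b,l)$ and subtract $t$ from the entries $(a,l),(b,j)$. The resulting matrix is feasible for

$$t\in I=\big[-\min(M_{aj},M_{bl}),\ \min(M_{al},M_{bj})\big].$$

If $I=\{0\}$, both sides of the claim vanish. If not, the derivative of the objective (1) in the interior of $I$ is

$$\epsilon_P\log\frac{(M_{aj}+t)(M_{bl}+t)}{r_{abjl}\,(M_{al}-t)(M_{bj}-t)}.$$

It tends to $-\infty$ at the left endpoint and to $+\infty$ at the right endpoint. So the minimizer $t=0$ is interior and the derivative vanishes there, which is the claim. $\square$

**Theorem 2.** *For distinguishable hypotheses, $\Theta_k\to Y$ in $L^2$ and $M_k\to\eta\otimes Y$ in $L^1$, where $\mathbb P(Y=\delta_h)=\theta_0(h)$.*

*Proof.* Let $\mathbb E_k$ denote expectation given $d_1,\dots,d_k$. By Eq. (3), the first $k-1$ data determine $M_k$, and given those data, $\Theta_k$ is the normalized $i$-th row of $M_k$ with probability $\eta(i)$.

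**Step 1: the beliefs converge.** We have $\mathbb E_{k-1}\Theta_k=\sum_i(M_k)_{(i,\_)}=\Theta_{k-1}$. So $(\Theta_k)$ is a martingale, and for $s\ge k$,

$$\mathbb E\|\Theta_s-\Theta_k\|_2^2=\mathbb E\|\Theta_s\|_2^2-\mathbb E\|\Theta_k\|_2^2.$$

The numbers $\mathbb E\|\Theta_k\|_2^2\le1$ are therefore nondecreasing and convergent, and $(\Theta_k)$ is Cauchy in $L^2$. Its limit $Y$ takes values in $\mathcal P(\mathcal H)$ and has mean $\theta_0$.

**Step 2: the plans become independent.** Averaging over $d_k$ again,

$$\mathbb E_{k-1}\|\Theta_k-\Theta_{k-1}\|_1=\sum_i\big\|(M_k)_{(i,\_)}-\eta(i)\Theta_{k-1}\big\|_1=\|M_k-\eta\otimes\Theta_{k-1}\|_1.\tag{5}$$

By Step 1, the expectation of the left side tends to $0$, and $\eta\otimes\Theta_{k-1}\to\eta\otimes Y$ in $L^1$. Hence $M_k\to\eta\otimes Y$ in $L^1$.

**Step 3: the limit is a point mass.** Every $M_k$ satisfies the polynomial equations (2), so their limit in probability $\eta\otimes Y$ satisfies them almost surely:

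$$(1-r_{abjl})\,\eta(a)\eta(b)\,Y(j)Y(l)=0.$$

For $j\ne l$, choosing $a,b$ as in Eq. (4) gives $Y(j)Y(l)=0$. Thus $Y$ is almost surely a point mass, and $\mathbb P(Y=\delta_h)=\mathbb E\,Y(h)=\theta_0(h)$. $\square$

### A.2 SHARPNESS AND RATE

**Proposition 3.** *If $j\ne l$, $\theta_0(j)\theta_0(l)>0$, and $C_{ij}-C_{il}$ is constant on the support of $\eta$, then the conclusion of Theorem 2 fails.*

*Proof.* Let $M=M(\theta)$. We have $M_{aj}M_{bl}=M_{al}M_{bj}$ for all $a,b$, because either $r_{abjl}=1$ or one of the two rows is zero. Summing over $b$ gives $M_{aj}\theta(l)=M_{al}\theta(j)$.

Hence $(\Theta_k(j),\Theta_k(l))$ is a multiple of $(\Theta_{k-1}(j),\Theta_{k-1}(l))$. This also holds when the latter pair is zero, since both columns of $M_k$ then vanish. By induction, every $\Theta_k$ lies in the closed set $\{\theta:\theta(j)\theta_0(l)=\theta(l)\theta_0(j)\}$, which excludes $\delta_{h^j}$. Any limit $Y$ therefore has $\mathbb P(Y=\delta_{h^j})=0\ne\theta_0(j)$. $\square$

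**Proposition 4.** *For distinguishable hypotheses, $\mathbb E\|\Theta_k-Y\|_1\le(m-1)\rho^k$ with $\rho<1$ independent of $\theta_0$, and $\Theta_k\to Y$ almost surely.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Set

$$\gamma=\min_{a,b,j,l}r_{abjl},\qquad c=\gamma^2\min_{j<l}\sum_{a<b}\eta(a)\eta(b)\big(\sqrt{r_{abjl}}-1\big)^2.$$

By Eq. (4) and $r_{bajl}=1/r_{abjl}$, we have $c>0$.

Let $M=M(\theta)$. Summing $M_{aj}M_{bl}\ge\gamma M_{al}M_{bj}$ over $b$ and $l$ gives $M_{aj}\ge\gamma\,\eta(a)\theta(j)$. For $j<l$, Lagrange's identity and Eq. (2) now give

$$\begin{aligned}
\theta(j)\theta(l)-\Big(\sum_i\sqrt{M_{ij}M_{il}}\Big)^2
&=\sum_{a<b}\Big(\sqrt{M_{aj}M_{bl}}-\sqrt{M_{al}M_{bj}}\Big)^2\\
&=\sum_{a<b}\big(\sqrt{r_{abjl}}-1\big)^2M_{al}M_{bj}\ \ge\ c\,\theta(j)\theta(l).
\end{aligned}$$

Taking $\theta$ positive shows that $c\le1$. With $\rho=\sqrt{1-c}$, we obtain

$$\mathbb E_{k-1}\sqrt{\Theta_k(j)\Theta_k(l)}=\sum_i\sqrt{(M_k)_{ij}(M_k)_{il}}\le\rho\sqrt{\Theta_{k-1}(j)\Theta_{k-1}(l)}.\tag{6}$$

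Since $Y$ is a point mass, $\|\Theta_k-Y\|_1=2(1-\langle\Theta_k,Y\rangle)$. Since $Y$ is the $L^2$ limit of the martingale, $\mathbb E_kY=\Theta_k$. Any two components $x,y$ of a belief satisfy $2\sqrt{xy}\le x+y\le1$. Combining these facts and iterating Eq. (6),

$$\begin{aligned}
\mathbb E\|\Theta_k-Y\|_1&=2\,\mathbb E\big(1-\|\Theta_k\|_2^2\big)=4\sum_{j<l}\mathbb E\big[\Theta_k(j)\Theta_k(l)\big]\\
&\le2\sum_{j<l}\mathbb E\sqrt{\Theta_k(j)\Theta_k(l)}
\le2\rho^k\sum_{j<l}\sqrt{\theta_0(j)\theta_0(l)}\le(m-1)\rho^k.
\end{aligned}$$

Finally, $\sum_k\|\Theta_k-Y\|_1$ has finite expectation, so its terms tend to $0$ almost surely. $\square$
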